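\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[compress]{cite}
\allowdisplaybreaks

\newtheorem{defi}{\textbf{Definition}}
\newtheorem{thom}{\textbf{Theorem}}
\newtheorem{asp}{\textbf{Assumption}}
\newtheorem{rek}{\textbf{Remark}}
\newtheorem{lema}{\textbf{Lemma}}
\newtheorem{algm}{\textbf{Algorithm}}
\newtheorem{pbm}{\textbf{Problem}}
\newtheorem{corol}{\textbf{Corollary}}
\newcommand{\Ot}{\Omega_{\rm tar}}
\newcommand{\Op}{\Omega_{\rm play}}

\begin{document}
\title{The Value of Large Multiplayer Reach-Avoid Games via Higher-Order Barriers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work asks how many of $N_e$ evaders a team of faster pursuers can capture before they enter a target region. Capture means coincidence of positions, a pursuer may capture repeatedly, and the evaders know the pursuit strategy and react without delay. Existing task assignments certify at most one capture per pursuer. It is proved here that in dimension $d$, for every speed advantage, a deterministic strategy lets $N_e^{1-1/d+o(1)}$ pursuers capture all the evaders in bounded time, and that the exponent is optimal. In the plane each pursuer then averages $N_e^{1/2-o(1)}$ captures, although a pursuer acting alone can be held to polynomially fewer. This gives an asymptotic solution of the game for arbitrary initial deployments, in convex domains and among smooth obstacles. Its value lies, up to $o(N_e)$, between the numbers of evaders behind two explicit barriers of order about $N_e^{1-1/d}$. In the large-team limit, the captured fraction jumps at this exponent from zero to the whole fraction that starts behind the classical barrier.
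\end{abstract}

\begin{IEEEkeywords}
Reach-avoid games; Barriers; Task assignment; Successive capture; Differential games
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{T}{his} paper is concerned with the value of a multiplayer reach-avoid (RA) game. A team of $N_e$ evaders tries to enter a target region, and a team of $N_p$ faster pursuers tries to capture them first. The value $q$ is the number of captures that the pursuers can guarantee. Since dynamic programming on the joint state space is out of reach, the question is whether $q$ can be read from the geometry of the initial deployment, as the winner of a game with one evader is read from Isaacs' barrier \cite{Isaacs}.

The established approach solves small subgames and combines them by matching \cite{Chen,Garcia}. Yan, Shi and Zhong \cite{YSZ}, whose game is the starting point here, constructed the barrier of an arbitrary coalition against one evader in a convex planar domain. They showed that two pursuers per evader are enough, and matched coalitions to evaders by a 0-1 program. The matching problem in three dimensions, its NP-hardness and a receding horizon implementation are treated in \cite{Yan3D}. The bounds on coalition size are unified through Helly's theorem in \cite{Helly}. However, a matching certifies at most $N_p$ captures, while a pursuer that has made a capture is free to make another. When the evaders outnumber the pursuers, matchings therefore say little about $q$.

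Successive capture has been solved for one pursuer and two evaders \cite{Breakwell}. For many evaders, there are guarantees of capture in finite time \cite{Makkapati}, and of target safety with a positive capture radius \cite{Agasti}. Square-root laws are known from vehicle routing. A path of length $O(\sqrt n)$ visits any $n$ fixed points of a square \cite{Few}, and related bounds hold for targets that translate in a common direction \cite{Smith,Bajaj}. These bounds rely on predictable targets. Evaders who see a pursuer coming can empty the space in front of it, and Theorem~\ref{lone} below shows that this destroys the square-root law for a single pursuer.

In this work the law is restored by cooperation. The pursuers attack only a moving front of the swarm, which has one dimension less than the swarm itself, and are redistributed along it at every scale. Two tools are borrowed from geometric measure theory. One is the fact that antichains of a cone order are Lipschitz graphs, as used in \cite{ACP}. The other is the corona decomposition of a Lipschitz function \cite{DS}. Both are proved here in the form needed. Multiscale team strategies also occur in games against one robber on a grid \cite{Gillott}.

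Three contributions are made. First, for every $\eta>0$ and every speed advantage, $O(N_e^{1-1/d+\eta})$ pursuers in $\mathbb R^d$ capture $N_e$ fully informed evaders in a time proportional to the diameter of the swarm (Theorem~\ref{sweep}). Second, $q$ is bounded from both sides, for every initial deployment, through barriers of order $k$ (Theorem~\ref{value}). The barrier of \cite{YSZ} is the case $k=1$, and the order that decides the planar game is about $\sqrt{N_e}$. Third, the limit of $q/N_e$ is found on both sides of the critical exponent $1-1/d$ (Corollary~\ref{limit}). Thus, in the plane, $N_p$ well-placed pursuers stop $N_p^{2-o(1)}$ evaders, where a matching certifies $N_p$.

Section~\ref{problem} states the problem, and Section~\ref{prelim} gives three preliminary lemmas. Section~\ref{coalition} treats one pursuit coalition against many evaders. Section~\ref{assignment} gives the task assignment and the value of the game. Section~\ref{example} works out an example, and Section~\ref{conclusion} concludes.

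\section{Problem Statement}\label{problem}
\subsection{Multiplayer Reach-Avoid Games}
The pursuers $P_1,\dots,P_{N_p}$ and the evaders $E_1,\dots,E_{N_e}$ are points in a compact domain $\Omega\subset\mathbb R^d$, $d\ge2$. A player and its position share one symbol. The motion is simple:
\begin{equation}\label{dyn}
\|\dot P_i(t)\|\le1,\qquad \|\dot E_j(t)\|\le\alpha .
\end{equation}
The domain consists of a target region $\Ot$ and a play region $\Op=\Omega\setminus\Ot$. The initial positions $P_i^0\in\Omega$ and $E_j^0\in\Op$ are arbitrary.

A pursuer \emph{meets} an evader when their positions coincide. The evader is \emph{captured} if it is met before it first enters $\Ot$. Pursuers remain in the game after a capture. For bookkeeping, an evader that has been captured or has entered $\Ot$ is regarded as standing still.

The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$. The Lebesgue measure of a set of times $I$ is $|I|$, and $\rho(x,y)$ is the length of a shortest path from $x$ to $y$ in $\Omega$.

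\subsection{Information Structure and Assumptions}
As in \cite{YSZ}, the pursuit team declares a non-anticipative strategy \cite{EK}: its motion up to time $t$ depends only on the evaders' motion up to time $t$. The evaders then choose their trajectories, knowing this strategy.

\begin{defi}[Value]\rm
The value $q$ is the largest integer for which some non-anticipative strategy captures at least $q$ evaders against all evader trajectories.
\end{defi}

\begin{asp}[Speed Ratio]\label{speed}\rm
The evaders are slower, that is, $0<\alpha<1$.
\end{asp}

\begin{asp}[Domain and Target]\label{domain}\rm
The domain $\Omega$ is the closure of a bounded connected open set, and it is convex or has a $C^2$ boundary. The region $\Ot$ is nonempty and is the closure of its interior.
\end{asp}

Assumption~\ref{domain} covers the setting of \cite{YSZ}, and also smooth obstacles and nonconvex targets. The following standard facts are used.
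\begin{itemize}
\item[(F1)] For every $\zeta>1$, the nearest-point projection onto $\Omega$ is well defined and $\zeta$-Lipschitz on a neighborhood of $\Omega$ \cite[Th.~4.8]{Federer}. In particular, $\rho$ is continuous.
\item[(F2)] Interior points $x,y$ of $\Omega$ are joined by paths in the interior with lengths arbitrarily close to $\rho(x,y)$.
\item[(F3)] In $\mathbb R^d$, a pursuer heading at full speed for a point that starts at distance $D$ and moves with speed at most $\alpha$ reaches it within time $D/(1-\alpha)$.
\end{itemize}

\section{Preliminaries}\label{prelim}
\subsection{The Exposed Front}
Consider finitely many $\alpha$-Lipschitz trajectories $E_j:[0,T]\to\mathbb R^d$ with $\|E_j(0)\|\le r$, and times $T_j\in[0,T]$. Later, $T_j$ will be the time at which a pursuer is committed to $E_j$. Define the compact space-time set
\[
\mathcal A=\bigcup_j\{(E_j(t),t):0\le t\le T_j\}.
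\]
Put $b=\alpha/3$ and fix a unit vector $e_1$.

\begin{defi}[Exposed Front]\label{front}\rm
For $e\in\{e_1,-e_1\}$, the point $(x,s)$ \emph{$e$-shadows} the point $(y,t)$ if
\begin{equation}\label{shadow}
\|y-x+2b(t-s)e\|<b(t-s).
\end{equation}
Let $\mathcal X_e$ consist of the points of $\mathcal A$ that no point of $\mathcal A$ $e$-shadows. The exposed front is $\mathcal X=\mathcal X_{e_1}\cup\mathcal X_{-e_1}$.
\end{defi}

Since \eqref{shadow} is an open condition, $\mathcal X$ is compact. Since \eqref{shadow} forces $s<t$, the part of $\mathcal X$ up to any time is determined by the part of $\mathcal A$ up to that time. The next lemma says that $\mathcal X$ is at most $d$-dimensional in $\mathbb R^{d+1}$, and that a surviving evader forces one slow curve to spend a long time in it.

\begin{lema}[Front and Witness Curve]\label{witness}\rm\ \\
(i) There is $c=c(d,\alpha)$ such that, for $0<\delta\le D$, every subset of $\mathcal X$ of diameter at most $D$ is covered by at most $c(D/\delta)^d$ sets of diameter at most $\delta$.\\
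(ii) If $T\ge6r/\alpha$ and $T_j=T$ for some $j$, then there is an $\alpha$-Lipschitz curve $\gamma:[0,T]\to\mathbb R^d$ with $\|\gamma(0)\|\le r$ and
\[
|\{t:(\gamma(t),t)\in\mathcal X\}|\ge T/8 .
\]
\end{lema}

\emph{Proof:} (i) Put $\pi(x,t)=x+2bte$. Let $(x,s),(y,t)\in\mathcal X_e$ with $s\le t$, and let $\Delta$ be the distance between their images under $\pi$. The failure of \eqref{shadow} gives $t-s\le\Delta/b$, and hence $\|y-x\|\le3\Delta$. Thus the $2$-Lipschitz map $\pi:\mathcal X_e\to\mathbb R^d$ has a $(3+1/b)$-Lipschitz inverse. Cut the image of the given subset into cubes of diameter $\delta/(3+1/b)$ and take their preimages, for both choices of $e$.

(ii) Choose $e\in\{e_1,-e_1\}$ with $e\cdot E_j(T)\ge0$. Say that a point weakly shadows another if \eqref{shadow} holds with $\le$. Every point weakly shadows itself. By compactness, each $p\in\mathcal A$ is weakly shadowed by an earliest point $p^*\in\mathcal A$. Any point that $e$-shadows $p^*$ is earlier than $p^*$, and it also $e$-shadows $p$ by the triangle inequality. Hence $p^*\in\mathcal X_e$. If $p^*\ne p$, the segment from $p^*$ to $p$ has a velocity $v$ with $\|v+2be\|\le b$, so that $\|v\|\le\alpha$ and $e\cdot v\le-b$.

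Fix $h>0$ and build a curve backward in time from $p=(E_j(T),T)$. Go back along the segment to $p^*$. Then go back along an evader trajectory in $\mathcal A$ through $p^*$ for time $h$, or until time $0$. Repeat from the point of $\mathcal A$ so reached. This yields an $\alpha$-Lipschitz curve $\gamma_h$ on $[0,T]$ with $\|\gamma_h(0)\|\le r$. If $\sigma$ is the total duration of its pieces along evader trajectories, then
\[
-r\le e\cdot(\gamma_h(T)-\gamma_h(0))\le\alpha\sigma-b(T-\sigma).
\]
Therefore $\sigma\ge T/4-3r/(4\alpha)\ge T/8$. On those pieces the graph of $\gamma_h$ is within $2h$ of $\mathcal X$.

By the Arzel\`a--Ascoli theorem, $\gamma_h$ converges uniformly to some $\gamma$ along a sequence $h\to0$. For each $\delta>0$, the graph of $\gamma$ is then within $\delta$ of $\mathcal X$ on a set of times of measure at least $T/8$. As $\mathcal X$ is closed, letting $\delta\to0$ proves the claim.\qed

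\subsection{Straight and Bent Intervals}
Fix an integer $R\ge16$. The \emph{intervals of level $\ell$} are obtained by cutting $[0,T)$ into $R^\ell$ equal half-open parts. Each has $R$ children at the next level. Put
\[
\kappa=\frac1{8R^3},\qquad B=1+\frac5{\kappa^2}.
\]
Let $\mathcal U$ be a maximal $\kappa$-separated subset of $\{u:\|u\|\le\alpha\}$ containing $0$. It is $\kappa$-dense in this ball and has at most $(24R^3)^d$ elements. The following form of the corona decomposition \cite{DS} says that a Lipschitz curve changes velocity at only a bounded number of levels on average.

\begin{lema}[Few Bent Intervals]\label{corona}\rm
Let $\gamma:[0,T]\to\mathbb R^d$ be $\alpha$-Lipschitz. Every interval $I$ of every level can be given a velocity $u_I\in\mathcal U$ and be labeled straight or bent, so that the following hold.\\
(i) $u_{[0,T)}=0$, and the children of a straight interval $I$ have velocity $u_I$.\\
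(ii) If $I$ is straight and starts at $t_0$, then for $t\in I$,
\[
\|\gamma(t)-\gamma(t_0)-(t-t_0)u_I\|\le\frac{|I|}{2R^3}.
\]
(iii) The bent intervals of all levels have total length at most $BT$.
\end{lema}

\emph{Proof:} Let $v_I$ be the mean of $\dot\gamma$ on $I$, and proceed downward from $u_{[0,T)}=0$. Call $I$ bent if
\begin{equation}\label{bent}
\|v_I-u_I\|>2\kappa\quad\text{or}\quad\sum_J|J|\,\|v_J-v_I\|^2>\kappa^2|I|,
\end{equation}
where $J$ runs over the subintervals four levels below $I$. The children of a straight $I$ receive $u_I$. Those of a bent $I$ receive an element of $\mathcal U$ within $\kappa$ of $v_I$. This gives (i).

For (ii), split $[t_0,t]$ into complete intervals $J$ and a remainder shorter than $R^{-4}|I|$. By the Cauchy--Schwarz inequality, the deviation is at most
\[
\sum_J|J|\,\|v_J-v_I\|+(2R^{-4}+2\kappa)|I|\le(3\kappa+2R^{-4})|I|.
\]
This is at most $|I|/(2R^3)$ because $R\ge16$.

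For (iii), let $D_I$ be the function equal to $v_{I'}-v_I$ on each child $I'$ of $I$, and zero outside $I$. These functions are the orthogonal martingale differences of $\dot\gamma$, so $\sum_I\|D_I\|_{L^2}^2\le T$. The sum in \eqref{bent} equals the sum of $\|D_H\|_{L^2}^2$ over the intervals $H\subseteq I$ at most three levels below $I$. Hence the intervals satisfying the second condition have total length at most $4T/\kappa^2$.

The bent intervals without a bent proper ancestor are disjoint, and have total length at most $T$. Now fix a bent $I^*$. Let $\mathcal S(I^*)$ consist of $I^*$ and the straight intervals whose nearest bent ancestor is $I^*$. The bent intervals $I$ whose nearest bent proper ancestor is $I^*$ are disjoint, and on each of them $\sum_{H\in\mathcal S(I^*)}D_H=v_I-v_{I^*}$. If such an $I$ satisfies the first condition, then $\|v_I-v_{I^*}\|>\kappa$. Those that do thus have total length at most $\kappa^{-2}\sum_{H\in\mathcal S(I^*)}\|D_H\|_{L^2}^2$. The families $\mathcal S(I^*)$ are disjoint, so summing over $I^*$ adds at most $T/\kappa^2$.\qed

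\subsection{Key Allocation Rule}
Let $Y$ be a set of at most $(3R)^d$ columns. Column $y$ receives a load $\lambda_{y,i}\ge0$ in period $i=0,\dots,R-1$. For $0<\eta<1$, its \emph{share} in period $i$ is computed from earlier loads by
\begin{equation}\label{share}
f_{y,i}=R^{\eta-1}\Big(R^{-d}+\sum_{0\le i'\le i-3}\lambda_{y,i'}\Big).
\end{equation}

\begin{lema}[Rare Overloads]\label{overload}\rm
Suppose that $\sum_{y,i}\lambda_{y,i}\le L-3^d$. Then
\begin{equation}\label{total}
\sum_{y\in Y}f_{y,i}\le LR^{\eta-1}
\end{equation}
for each $i$. Moreover, for each $y$, at most $\varphi R$ periods satisfy $\lambda_{y,i}>f_{y,i}$, where $\varphi=6R^{-\eta}\ln(LR^d)$.
\end{lema}

\emph{Proof:} Let $S_{y,i}$ be the bracket in \eqref{share}, for $0\le i\le R+2$. Then $\sum_yS_{y,i}\le L$, which gives \eqref{total}. If $\lambda_{y,i}>f_{y,i}$, then $S_{y,i+3}\ge(1+R^{\eta-1})S_{y,i}$. Among $\nu$ such periods, at least $\nu/3$ are congruent modulo $3$. Since $S_{y,i}$ is nondecreasing in $i$, it follows that $(1+R^{\eta-1})^{\nu/3}\le LR^d$. Now use $\ln(1+x)\ge x/2$ on $[0,1]$.\qed

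\section{One Pursuit Coalition Versus Many Evaders}\label{coalition}
\subsection{Problem Formulation}
The building block for the RA game is a subgame without a target. Until Section~\ref{extension}, the players move freely in $\mathbb R^d$.

\begin{pbm}\label{pb}\rm
Given $n$ evaders in a ball of radius $r$, how many pursuers are needed to meet all of them within a time $O(r)$ that does not depend on $n$?
\end{pbm}

Evaders standing on a grid are at least of order $rn^{-1/d}$ apart, so at least of order $n^{1-1/d}$ pursuers are needed.

\subsection{One Pursuer Versus Many Evaders}
To attain that bound in the plane, a pursuer must make about $\sqrt n$ captures on average. The next theorem shows that it cannot do so alone. The theorem is not needed for the later proofs.

\begin{thom}[Limit of a Lone Pursuer]\label{lone}\rm
Let $d=2$ and $T>0$, and suppose that Assumption~\ref{speed} holds. There is $C=C(\alpha,T)$ with the following property. For every $n$, one can place $n$ evaders in $[0,1]^2$ who can hold any single pursuer, starting at distance at least $1$ from this square, to at most $Cn^{1/2-\alpha/80}$ captures during $[0,T]$.
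\end{thom}

\emph{Proof:} It suffices to treat large $n$. Take a prime $p\in[n^{\alpha/40},2n^{\alpha/40}]$, and put $m=\lceil\sqrt{n/p}\,\rceil$, $D=1/m$ and $\delta=D/p$. Place the evaders at $n$ of the $pm^2$ points
\[
\delta\cdot(i,j),\qquad 0\le i,j<pm,\quad j\equiv i^2\pmod p .
\]
This is a periodic version of Erd\H{o}s' parabola construction \cite{Roth}. Three such points at mutual distances less than $D$ have distinct values of $i$ modulo $p$. By the Vandermonde determinant they are not collinear, so they span a triangle of area at least $\delta^2/2$.

The evaders sample the pursuer's position $P$ at multiples of $D/10$. With $\hat P$ the latest sample, every uncaptured evader follows the field $v(x)=\alpha(x-\hat P)/\|x-\hat P\|$. This field is the gradient of a convex function, so the distances between uncaptured evaders never decrease.

Suppose that $E_1,E_2,E_3$ are all captured during $[t,t+D/10]$. At time $t$ they are within $D/5$ of $P$. Their mutual distances are therefore less than $D$ throughout $[0,t]$. Put $\Delta=\det(E_2-E_1,E_3-E_1)$, with labels chosen so that $\Delta(0)\ge\delta^2$, and put $z=\|E_1-\hat P\|$. The divergence of $v$ at $E_1$ is $\alpha/z$. When $z\ge2D$, the second derivatives of $v$ are $O(z^{-2})$ within distance $D$ of $E_1$. Taylor's formula then gives
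\begin{equation}\label{area}
\dot\Delta\ge\alpha\Delta/z-c_1D^3/z^2
\end{equation}
with an absolute constant $c_1$.

Put $z_*=n^{-1/4}/4$, and note that $D^3/\delta^2=p^2D=O(n^{-7/16})=o(z_*)$. Let $s_*$ be the first time at which $\|E_1-P\|=z_*$. Then $1/4\le s_*<t$, and
\[
z_*/2\le z(s)\le2z_*+2(s_*-s)\qquad(0\le s\le s_*).
\]
For large $n$, \eqref{area} gives $\dot\Delta\ge\alpha\Delta/(2z)>0$ on this interval whenever $\Delta\ge\delta^2$, and hence throughout it. Integration yields
\[
\Delta(s_*)\ge\delta^2(s_*/z_*)^{\alpha/4}\ge\delta^2n^{\alpha/16}.
\]
But $\Delta(s_*)\le D^2\le4\delta^2n^{\alpha/20}$, a contradiction for large $n$. Thus every time window of length $D/10$ contains at most two captures. The total is $O(m)=O(n^{1/2-\alpha/80})$.\qed

\subsection{General Pursuit Coalitions Versus Many Evaders}
The coalition strategy has two layers. A marking rule decides when a pursuer is committed to each evader, and a movement rule ensures that a pursuer is close by at that moment.

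Let at most $n$ evaders lie within distance $r$ of the origin at time $0$, where $n\ge1$. Fix $0<\eta\le1/(2d)$ and put
\begin{align*}
\theta&=1-1/d+\eta,\qquad \Lambda=\lceil6/(1-\alpha)\rceil,\\
L&=2\cdot3^d+7^d(4\sqrt d+2)^dc,
\end{align*}
with $c$ from Lemma~\ref{witness}. None of these depends on $R$. With $\varphi$ from Lemma~\ref{overload}, choose $R$ so large that
\begin{equation}\label{Rlarge}
\begin{gathered}
R\ge\max\{144,\ 6/\alpha,\ d\Lambda\},\\
R^\eta\ge32(\Lambda+3)L,\qquad1024\,d\varphi\le\eta .
\end{gathered}
\end{equation}
Thus $R$ depends only on $d,\alpha,\eta$. Finally, put $T=R^2r$ and
\begin{equation}\label{depth}
\begin{gathered}
h_0=\lfloor2\log_Rn\rfloor+1,\qquad h=2h_0+64B+2,\\
m_0=\lceil32(\varphi h+B)\rceil .
\end{gathered}
\end{equation}
Since $\varphi\le1/64$, these satisfy $m_0\le h/2+32B+1=h-h_0$.

\begin{defi}[Task]\label{task}\rm
A task $(I,a,Z,\beta,m)$ consists of an interval $I=[t_0,t_0+\tau)$ of some level, an affine \emph{axis} $a:\mathbb R\to\mathbb R^d$ with velocity in $\mathcal U$, a relatively closed \emph{zone} $Z\subseteq\mathbb R^d\times I$, a \emph{budget} $\beta>0$, and an integer number $m\ge0$ of \emph{resets}. It is a \emph{leaf} if $\beta<1$.
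\end{defi}

For a given task, write
\[
w=\tau/R^2,\qquad\tau'=\tau/R,\qquad w'=w/R .
\]
The children of $I$ are $I_i=[t_i,t_i+\tau')$ with $t_i=t_0+i\tau'$. Put $Y=\{y\in w'\mathbb Z^d:\|y\|_\infty\le w\}$, a set of $(2R+1)^d$ points, and define the \emph{cells}
\[
Q_{y,i}=\{(x,t):t\in I_i,\ \|x-a(t)-y\|_\infty\le w'\}.
\]
A point lies in at most $3^d$ cells. The cells are long and thin, so a pursuer can cross from any one to any other in less than the time $\tau'$.

Each evader will be marked at most once. If $E_j$ is marked at time $T_j$, its \emph{mark} is the point $(E_j(T_j),T_j)$. If it is never marked, put $T_j=T$. These times define $\mathcal A$ and $\mathcal X$. Let $\chi_{y,i}$ be the fraction of the times in $I_i$ at which $Q_{y,i}$ contains a point of $\mathcal X$. The load of the cell is
\begin{equation}\label{load}
\lambda_{y,i}=\frac{\#\{\text{marks in }Z\cap Q_{y,i}\}}{\beta}+\frac{\chi_{y,i}}{R^d},
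\end{equation}
and its share $f_{y,i}$ is given by \eqref{share}. The share is known at time $t_i-2\tau'$.

\begin{algm}[Marking Rule]\label{alg}\rm
Start with the root task $([0,T),\,0,\,\mathbb R^d\times[0,T),\,n,\,m_0)$. Leaves follow rule 1, and all other tasks follow rules 2 and 3.
\begin{enumerate}
\item \emph{Selection.} At the first time $t\in I$, if any, at which some evader not marked before $t$ has $(E_j(t),t)\in Z$, select one such evader and mark it. Several leaves may select the same evader at the same time.
\item \emph{Regular subtasks.} For each $i$ for which \eqref{total} holds, and each $y$ with $f_{y,i}\ge R^{-d}/16$, create the task
\[
(I_i,\ a+y,\ Z\cap Q_{y,i},\ \beta f_{y,i},\ m).
\]
\item \emph{Reset subtasks.} If $m\ge1$, then for each $i$, each $u\in\mathcal U$ and each $x\in w'\mathbb Z^d$ with
\begin{equation}\label{anchor}
\|x-a(t_0)\|\le\alpha(t_i-t_0)+\tau',
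\end{equation}
create the task with interval $I_i$, axis $x+(t-t_i)u$, zone $Z\cap(\mathbb R^d\times I_i)$, budget $\beta$ and $m-1$ resets.
\end{enumerate}
\end{algm}

A regular step multiplies the budget by at most $LR^{\eta-1}\le R^{2\eta-1}\le R^{-1/2}$, and a reset step lowers $m$. Hence the tree of tasks has bounded size. Tasks are created at finitely many predetermined times from earlier data, and each leaf acts at most once. The algorithm is therefore well defined and causal. Rule 1 has the following consequence.
\begin{itemize}
\item[(P)] If the zone of a leaf meets $\mathcal A$, it contains a mark.
\end{itemize}

\begin{lema}[Complete Marking]\label{marking}\rm
Algorithm~\ref{alg} marks every evader before time $T$.
\end{lema}

\emph{Proof:} Fix the evaders' trajectories and the resulting run of the algorithm, and suppose that some evader is never marked. Let $\gamma$ be the curve given by Lemma~\ref{witness}(ii), put $G=\{t<T:(\gamma(t),t)\in\mathcal X\}$, and apply Lemma~\ref{corona} to $\gamma$. Say that a task \emph{holds} $\gamma$ if
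\begin{itemize}
\item $Z$ contains the graph of $\gamma$ over $I$;
\item $\|\gamma(t_0)-a(t_0)\|_\infty\le w$ and $\dot a=u_I$;
\item $Z$ contains at most $\beta$ marks.
\end{itemize}
The root holds $\gamma$. The aim is to find a leaf that holds $\gamma$ and whose interval meets $G$.

\emph{Step 1: Total load.} Consider a non-leaf task that holds $\gamma$. The first terms in \eqref{load} sum to at most $3^d$. To bound the second terms, cut $I$ into $R^2$ slots of length $w$. Within a slot, the union of the cells has diameter at most $(4\sqrt d+2)w$. By Lemma~\ref{witness}(i), its intersection with $\mathcal X$ is covered by at most $c(4\sqrt d+2)^dR^d$ sets of diameter at most $w'$. Each set spans a time of at most $w'$. On each set $x-a(t)$ varies by at most $2w'$, so it meets cells with at most $7^d$ values of $y$. Hence
\[
\tau'\sum_{y,i}\chi_{y,i}\le R^2\cdot c(4\sqrt d+2)^dR^d\cdot7^dw' .
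\]
Since $R^2w'=\tau'$, the total load is at most $L-3^d$. Thus Lemma~\ref{overload} applies to this task.

\emph{Step 2: Successors.} For the same task, fix $y\in Y$ with $\|\gamma(t_0)-a(t_0)-y\|_\infty\le w'/2$. Call $I_i$ \emph{regular} if $I$ is straight and $\lambda_{y,i}\le f_{y,i}$, and \emph{irregular} otherwise.

If $I_i$ is regular, its successor is the regular subtask with indices $y,i$, provided that this was created. By Lemma~\ref{corona}(ii) and $|I|/(2R^3)=w'/2$, the graph of $\gamma$ over $I_i$ lies in $Q_{y,i}$. Also $u_{I_i}=u_I$, and $Z\cap Q_{y,i}$ contains at most $\beta\lambda_{y,i}\le\beta f_{y,i}$ marks. So the successor holds $\gamma$. It was indeed created if
\begin{equation}\label{dense}
|G\cap I_i|\ge|I_i|/16,
\end{equation}
because \eqref{total} holds by Step 1 and $f_{y,i}\ge R^{-d}\chi_{y,i}\ge R^{-d}/16$.

If $I_i$ is irregular, let $x\in w'\mathbb Z^d$ be nearest to $\gamma(t_i)$. Then $\|x-a(t_0)\|\le\alpha(t_i-t_0)+2\sqrt d\,w$, which implies \eqref{anchor}. The successor is the reset subtask on $I_i$ with this $x$ and with velocity $u_{I_i}$. It was created if $m\ge1$, and it holds $\gamma$.

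\emph{Step 3: Counting irregular steps.} For $t\in[0,T)$, start at the root and pass repeatedly to the successor whose interval contains $t$. Stop at a leaf, at a missing successor, or at level $h$. The task reached at level $\ell$ depends only on the level-$\ell$ interval containing $t$. Let $\nu(t)$ be the number of irregular steps attempted.

All children of a bent interval are irregular. By Lemma~\ref{overload}, at most a fraction $\varphi$ of the children of a straight interval are irregular. Summing over the levels and using Lemma~\ref{corona}(iii) gives
\[
\int_0^T\nu(t)\,dt\le(\varphi h+B)T\le m_0T/32 .
\]
Hence $|\{t:\nu(t)>m_0\}|\le T/32$.

\emph{Step 4: Contradiction.} The maximal intervals $J$, of any level, with $|G\cap J|<|J|/16$ are disjoint. They contain a part of $G$ of measure at most $T/16$. Since $|G|\ge T/8$, some $t\in G$ lies in none of them and has $\nu(t)\le m_0$.

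For this $t$ no successor is missing, because \eqref{dense} always holds and the resets do not run out. If the chain makes $h$ steps, at least $h-m_0\ge h_0$ of them are regular, and the budget falls to at most $nR^{-h_0/2}<1$. So in every case the chain ends at a leaf that holds $\gamma$. Its budget is less than $1$, so its zone contains no mark. But the zone contains $(\gamma(t),t)\in\mathcal X\subseteq\mathcal A$, contrary to (P).\qed

It remains to move the pursuers. A team \emph{executes} a task if it meets every evader selected by a leaf at or below that task.

\begin{lema}[Execution of a Task]\label{execute}\rm
A task can be executed by $\lfloor K\rfloor$ pursuers, where
\[
K=16R^d\beta^\theta R^{8dm},
\]
who start on its axis at time $t_0-\tau$ and are on its axis again at time $t_0+\Lambda\tau$.
\end{lema}

\emph{Proof:} Use induction from the leaves upward. Pursuers with nothing to do travel along the axis.

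A leaf is a regular subtask of a task with budget at least $1$. Thus $\beta\ge R^{-d}/16$, and $K\ge1$ since $\theta<1$. Its zone lies within $\sqrt d\,w\le(1-\alpha)\tau$ of its axis. By (F3), one pursuer meets the selected evader within time $\tau$ of the selection, and hence by $t_0+2\tau$. It is then within $2\tau$ of the axis, and it returns in time by (F3).

Now consider a non-leaf task. Each reset subtask gets its own team. The right side of \eqref{anchor} is at most $\tau=R^3w'$, so there are at most $R(24R^3)^d(3R^3)^d\le R^{8d}/2$ of them. Together they need at most $K/2$ pursuers.

Such a team leaves $a(t_0-\tau)$ at time $t_0-\tau$ and must be on its own axis at time $t_i-\tau'$. The distance is at most $\alpha\tau+\alpha(t_i-t_0)+2\tau'$, and the available time is $\tau+(t_i-t_0)-\tau'$. This suffices because $3\tau'\le(1-\alpha)\tau$. The team finishes at time $t_i+\Lambda\tau'\le t_0+2\tau$, within $4\tau$ of the parent's axis. By (F3) it is back by time $t_0+2\tau+4\tau/(1-\alpha)\le t_0+\Lambda\tau$.

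The team of a regular subtask leaves the axis at time $t_i-2\tau'$, when $f_{y,i}$ is known. It moves to the parallel axis $a+y$ in time $\tau'$, at speed at most $\alpha+\sqrt d/R\le1$. After executing the subtask it returns in the same way, by time $t_i+(\Lambda+1)\tau'\le t_0+2\tau$. Hence the teams of at most $\Lambda+3$ periods $i$ are away at once.

For one period, the regular subtasks need at most $K\sum_yf_{y,i}^\theta$ pursuers, where the sum is over those created. The two conditions in rule 2 give
\begin{equation}\label{gain}
\begin{aligned}
\sum_yf_{y,i}^\theta&\le\Big(\frac{R^{-d}}{16}\Big)^{\theta-1}LR^{\eta-1}\\
&\le16LR^{-(d-1)\eta}\le\frac1{2(\Lambda+3)} .
\end{aligned}
\end{equation}
So the regular subtasks never occupy more than $K/2$ pursuers. The total number of pursuers in use is an integer not exceeding $K$.\qed

Problem~\ref{pb} can now be answered.

\begin{thom}[Capture of a Swarm]\label{sweep}\rm
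Suppose that Assumption~\ref{speed} holds, and let $\eta>0$. There is $C=C(d,\alpha,\eta)$ such that the following holds for all $o\in\mathbb R^d$, $r>0$ and $n\ge1$. A team of $\lfloor Cn^{1-1/d+\eta}\rfloor$ pursuers located at $o$ at time $-Cr$ has a deterministic non-anticipative strategy that meets, during $[0,Cr]$, each of at most $n$ evaders lying within distance $r$ of $o$ at time $0$. The team is back at $o$ at time $Cr$, and its motion before time $0$ does not depend on the evaders.
\end{thom}

\emph{Proof:} Take $o=0$ and, without loss of generality, $\eta\le1/(2d)$. Execute the root task of Algorithm~\ref{alg}. By Lemmas~\ref{marking} and~\ref{execute}, every evader is met, and the team is away from $o$ only during $[-R^2r,\Lambda R^2r]$. No decision taken before time $0$ uses a load or a selection.

By \eqref{depth}, $m_0\le128\varphi\log_Rn+C'$ with $C'$ independent of $n$. By \eqref{Rlarge}, the team size is at most
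\[
16R^{d+8dC'}n^{\theta+1024d\varphi}=O(n^{1-1/d+2\eta}).
\]
Replacing $\eta$ by $\eta/2$ completes the proof.\qed

\begin{rek}\rm
The exponent comes from \eqref{gain}. Shares below $R^{-d}/16$ can be ignored because the front occupies, in the time-averaged sense of Step 1, only $O(R^d)$ of the roughly $R^{d+1}$ cells. The strategy never predicts an evader's motion and never computes $\gamma$. It uses only past and present positions.
\end{rek}

\subsection{Extension to Constrained Domains}\label{extension}
\begin{corol}[Sweeps in a Domain]\label{local}\rm
Suppose that Assumptions~\ref{speed} and~\ref{domain} hold, and let $\eta>0$. There are $C_0\ge1$ and $r_0>0$ such that, for $o\in\Omega$ and $r\le r_0$, Theorem~\ref{sweep} holds with $C=C_0$ when all players are confined to $\Omega$.
\end{corol}

\emph{Proof:} Fix $\zeta\in(1,1/\alpha)$. After a rescaling of time, Theorem~\ref{sweep} applies to virtual pursuers of speed $1/\zeta$ in $\mathbb R^d$, with some constant $C_0\ge1$. They stay within $C_0r$ of $o$, and hence in the neighborhood given by (F1) if $r$ is small. Let each real pursuer follow the projection of a virtual one onto $\Omega$. Its speed is at most $1$. The projection fixes $o$ and the evaders' positions, so all meetings are preserved.\qed

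This maneuver is called a \emph{sweep} of radius $r$ around $o$. It lasts for a time $2C_0r$, and it meets all evaders that are within $r$ of $o$ at its midpoint.

\section{Pursuit Task Assignment}\label{assignment}
One evader is stopped when every target point can be reached in time by one pursuer. Against a swarm, every target point must be reachable in time by many pursuers.

\begin{defi}[Barrier of Order $k$]\label{barrier}\rm
For $z\in\Omega$, let $\rho_k(z)$ be the $k$-th smallest of the distances $\rho(P_i^0,z)$, with $\rho_k=\infty$ if $k>N_p$. Define
\begin{equation}\label{gk}
g_k(x)=\min_{z\in\Ot}\Big(\frac{\rho(x,z)}{\alpha}-\rho_k(z)\Big).
\end{equation}
The barrier of order $k$ is $\{x\in\Op:g_k(x)=0\}$. A point $x$ lies \emph{behind} it if $g_k(x)>0$.
\end{defi}

\begin{rek}\label{discs}\rm
For $k\le N_p$, the function $\rho_k$ is $1$-Lipschitz with respect to $\rho$. In a convex planar domain with a target line $\mathcal T$, the minimum in \eqref{gk} is therefore attained on $\mathcal T$. The set $\{g_k<0\}$ in $\Op$ is then cut out by the union of the open discs with centers $z\in\mathcal T$ and radii $\alpha\rho_k(z)$. For $k=1$, this is the evasion winning region of the whole pursuit team computed in \cite{YSZ}.
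\end{rek}

The main result of the paper follows.

\begin{thom}[Value of the Game]\label{value}\rm
Consider the system \eqref{dyn} under Assumptions~\ref{speed} and~\ref{domain}, and let $\varepsilon,\eta>0$. There is $C=C(\Omega,\Ot,\alpha,\varepsilon,\eta)$ such that the following hold for all team sizes and all initial deployments.\\
(i) If $k\ge CN_e^{1-1/d+\eta}$, then
\[
q\ge\#\{j:g_k(E_j^0)\ge\varepsilon\}.
\]
(ii) For every $k\ge1$,
\[
q\le\#\{j:g_k(E_j^0)\ge-\varepsilon\text{ or }\rho_1(E_j^0)<\varepsilon\}+CkN_e^{1/d}.
\]
\end{thom}

\emph{Proof:} Part (i): If $k>N_p$, the count is zero, so assume $k\le N_p$. Take $C_0$ and $r_0$ from Corollary~\ref{local}. Choose $r\le r_0$ so that $\delta=2C_0r$ satisfies $4\delta+r\le\varepsilon$. Fix a finite set $O$ of \emph{stations} that is $r$-dense in $(\Omega,\rho)$, and take $C\ge C_0\,\#O$.

Go through the stations in any order. Assign to station $o$ a team of $\lfloor C_0N_e^{1-1/d+\eta}\rfloor$ unassigned pursuers from among the $k$ nearest to $o$. This is possible because all the teams together have at most $k$ members. The team reaches $o$ by time $\rho_k(o)$. It then performs a sweep of radius $r$ during every period $[i\delta,(i+1)\delta]$ with $i\delta\ge\rho_k(o)$. Once all teams are sweeping, every evader is met within one period. So each evader is captured unless it enters $\Ot$ first.

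Suppose that an evader with $g_k(E_j^0)\ge\varepsilon$ enters $\Ot$ uncaptured, at a point $z$ and a time $t$. Then
\[
t\ge\rho(E_j^0,z)/\alpha\ge\rho_k(z)+\varepsilon .
\]
Choose $i$ with $t-2\delta\le i\delta<t-\delta$. At the midpoint of period $i$, the evader is within $\rho$-distance $r$ of a station $o$. This station satisfies $\rho(o,z)\le2\delta+r$, and so
\[
\rho_k(o)\le\rho_k(z)+2\delta+r\le t-\varepsilon+2\delta+r\le i\delta .
\]
The team of $o$ thus sweeps during period $i$ and meets the evader by time $(i+1)\delta<t$, a contradiction.

Part (ii): Put $s=\alpha\varepsilon/7$. Choose finite sets $V\subset\operatorname{int}\Omega$ and $W\subset\operatorname{int}\Ot$ that are $s$-dense for $\rho$ in $\Omega$ and in $\Ot$, respectively. By (F2), join each $x\in V$ to each $z\in W$ by a \emph{route} in $\operatorname{int}\Omega$ of length at most $\rho(x,z)+s$. Choose $r\in(0,s]$ so that the closed $r$-neighborhood of every route lies in $\Omega$, and that of $W$ lies in $\Ot$. From a grid, take vectors $\xi_1,\dots,\xi_{N_e}$ of norm at most $r$ at mutual distances at least $\Delta=c_2rN_e^{-1/d}$, where $c_2=c_2(d)>0$.

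Consider an evader not counted in (ii). It has $\rho_1(E_j^0)\ge\varepsilon$, and some $z_j\in\Ot$ satisfies
\[
\rho(E_j^0,z_j)/\alpha+\varepsilon<\rho_k(z_j).
\]
Choose $x\in V$ within $s$ of $E_j^0$ and $z\in W$ within $s$ of $z_j$. The evader goes to $x+\xi_j$ and waits there until time $2s/\alpha$. It is not met meanwhile, because $4s/\alpha<\varepsilon$. It then follows the route from $x$ to $z$, translated by $\xi_j$, at speed $\alpha$. This plan reaches $z+\xi_j\in\Ot$ by time $(\rho(E_j^0,z_j)+5s)/\alpha$.

A pursuer $P_i$ that captures this evader could follow the rest of the plan and continue to $z$. Hence
\[
\rho(P_i^0,z)\le\frac{\rho(E_j^0,z_j)+6s}{\alpha}<\rho_k(z_j)-s\le\rho_k(z).
\]
So fewer than $k$ pursuers can make captures on any one route. The evaders on a route move as a rigid formation, so two captures on it by the same pursuer are at least $\Delta/2$ apart in time. The number and lengths of the routes do not depend on the teams. Therefore only $O(kN_e^{1/d})$ of these evaders are captured.\qed

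\begin{rek}\rm
The last term in (ii) is $o(N_e)$ whenever $k=o(N_e^{1-1/d})$. Thus both bounds are given by barriers whose orders have the exponent $1-1/d$, up to an arbitrarily small error. The assignment in (i) is greedy, needs no integer program, and does not depend on the evaders' positions. The evaders' plan in (ii) is open loop, so that bound holds even against pursuers who know the future.
\end{rek}

For large teams the two bounds meet. Consider a sequence of games with fixed $\Omega,\Ot,\alpha$ and with $N_e\to\infty$. Suppose that the empirical distributions of the initial positions converge weakly to probability measures $\mu_P$ and $\mu_E$, and that all pursuers start in the support $S$ of $\mu_P$. Put
\[
g(x)=\min_{z\in\Ot}\Big(\frac{\rho(x,z)}{\alpha}-\min_{p\in S}\rho(p,z)\Big).
\]

\begin{corol}[Threshold and Limit Value]\label{limit}\rm
Suppose that Assumptions~\ref{speed} and~\ref{domain} hold, and that $\mu_E(S)=\mu_E\{g=0\}=0$.\\
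(i) If $N_p=o(N_e^{1-1/d})$, then $q/N_e\to0$.\\
(ii) If $N_p\ge N_e^{1-1/d+\eta}$ for some fixed $\eta>0$, then
\[
q/N_e\to\mu_E\{g>0\}.
\]
If in addition all evaders start in a fixed compact subset of $\{g>0\}$, then $q=N_e$ for all sufficiently large $N_e$.
\end{corol}

\emph{Proof:} (i) Use Theorem~\ref{value}(ii) with $k=N_p+1$, for which $g_k=-\infty$. It bounds $\limsup q/N_e$ by the $\mu_E$-measure of the closed $\varepsilon$-neighborhood of $S$. This tends to $\mu_E(S)=0$ as $\varepsilon\to0$.

(ii) An evader with $g(E_j^0)<0$ escapes along a shortest path to a minimizing $z$, since a pursuer that met it could reach $z$ by time $\rho(E_j^0,z)/\alpha$. As $g$ is continuous, $\limsup q/N_e\le\mu_E\{g\ge0\}$.

Conversely, fix $\varepsilon>0$ and apply Theorem~\ref{value}(i) with $\eta/2$ and $k=\lceil CN_e^{1-1/d+\eta/2}\rceil=o(N_p)$. Cover $S$ by finitely many open $\rho$-balls of radius $\varepsilon$ centered in $S$. Each has positive $\mu_P$-measure, so eventually each contains at least $k$ pursuers. Then $g_k\ge g-2\varepsilon$, and therefore $q\ge\#\{j:g(E_j^0)>3\varepsilon\}$. This gives $\liminf q/N_e\ge\mu_E\{g>3\varepsilon\}$, and the limit follows as $\varepsilon\to0$. For the last claim, take $3\varepsilon$ below the minimum of $g$ on the compact set.\qed

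\section{An Analytical Example}\label{example}
Take $\Omega=[-1,1]^2$, with the upper half as the target region. All pursuers start at the origin, and the evaders are spread uniformly over the lower half. By Remark~\ref{discs}, the set $\{g<0\}$ is cut out of $\Op$ by the discs with centers $(s,0)$ and radii $\alpha|s|$, $|s|\le1$.

On each side of the origin, this set consists of a right triangle with legs $\alpha$ and $\sqrt{1-\alpha^2}$, and a circular sector with radius $\alpha$ and angle $\arcsin\alpha$. The play region has area $2$. For $N_p\ge N_e^{1/2+\eta}$, Corollary~\ref{limit} therefore gives
\[
\frac q{N_e}\to1-\frac{\alpha\sqrt{1-\alpha^2}+\alpha^2\arcsin\alpha}{2}.
\]
At $\alpha=0.7$ the limit is about $0.56$. A team of $N_e^{0.6}$ pursuers thus captures about $56\%$ of the evaders in the limit, and no larger team improves on this fraction. The fraction certified by any matching for such a team tends to zero. With $N_e^{0.4}$ pursuers, the true fraction tends to zero as well.

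\section{Conclusions and Future Work}\label{conclusion}
\subsection{Conclusions}
The number of evaders intercepted under optimal play in a large RA game is governed by a barrier of order about $N_e^{1-1/d}$. When the pursuit team grows with a larger exponent, it captures asymptotically as many evaders simultaneously as it could capture if each came alone. When it grows with a smaller exponent, almost all evaders get through. In the plane this is a square law, and it holds against evaders with complete information even though its one-pursuer counterpart fails.

\subsection{Future Work}
The results are asymptotic. The constants obtained from \eqref{Rlarge} are far too large for practical team sizes, and a strategy with moderate constants is desirable. It is not proved here that the factor $N_e^\eta$ can be removed, and the limit value in the critical window $N_p\asymp N_e^{1-1/d}$ remains open. So do the exact exponent in Theorem~\ref{lone} and the corresponding thresholds for players with bounded acceleration or turning radius.

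\end{document}
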